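# Linear surrogates for nonlinear inverse problems: the optimal number of training pairs is finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization of a nonlinear operator equation in which the operator is replaced by the linear surrogate obtained from $N$ training pairs by Gram–Schmidt orthonormalization. For genuinely nonlinear operators and rich training sets, the regularized solutions converge to the initial guess as $N\to\infty$, whatever the data, although all pairs are exact. We quantify this for Gaussian training images with amplitude $\tau$ and covariance eigenvalues $k^{-p}$. The test error of the surrogate tends to $p$ times that of the best linear model, while the reconstruction breaks down at $N\asymp\tau^{-2/p}$. Under a source condition and range invariance, we give a necessary and sufficient condition on $N$ for the square root rate. We also find the optimal $N\asymp\tau^{-1/p}$, including its constant. The assumptions are verified for two classical coefficient identification problems.

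## 1. Introduction

We consider a nonlinear ill-posed equation
$$F[x]=y,\qquad F:\mathcal D(F)\subseteq X\to Y,$$
with data satisfying $\|y-y^\delta\|\le\delta$. The operator is known only through training pairs $(\hat x^{(\ell)},\hat y^{(\ell)})$, where $\hat y^{(\ell)}=F[\hat x^{(\ell)}]$, $\ell=0,\dots,N$.

Scherzer, Vu and Yan [16, Section 5.2] build a linear surrogate from the centered pairs $x^{(\ell)}=\hat x^{(\ell)}-\hat x^{(0)}$, $y^{(\ell)}=\hat y^{(\ell)}-\hat y^{(0)}$. They orthonormalize the linearly independent images $x^{(\ell)}$ and apply the same operations to the $y^{(\ell)}$. The result is the linear operator determined by
$$F_N^\#x^{(\ell)}=y^{(\ell)}\ \ (1\le \ell\le N),\qquad F_N^\#=0\ \text{ on }\{x^{(1)},\dots,x^{(N)}\}^\perp. \tag{1.1}$$
It serves both as a surrogate and as the template for a neural operator. With $\hat x^{(0)}$ as initial guess, the regularized solution $x_N^{\alpha\delta}$ is the minimizer over $X$ of
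$$\|\hat y^{(0)}+F_N^\#(x-\hat x^{(0)})-y^\delta\|^2+\alpha\|x-\hat x^{(0)}\|^2. \tag{1.2}$$

We ask what happens to $x_N^{\alpha\delta}$ when more and more pairs are added. One might expect it to approach the regularized solution of a linearized problem. However, the experiments in [16, Section 8] show a saturating forward error and occasionally deteriorating reconstructions, and the appropriate amount of training data is left open there. Those experiments evaluate $F$ after orthonormalization, so they concern a variant of (1.1).

For linear $F$, regularization from training pairs was analyzed by Aspri, Korolev and Scherzer [1]. Hanke and Scherzer [8] allow noisy pairs. They bound the error of the surrogate and point out that almost dependent images can make it large. The error estimates in [6, 15, 16] are sufficient conditions which treat a uniform surrogate error like data noise. We show that this approach cannot give the true rate for (1.2) (Remark 6.5).

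In statistical terms, (1.1) is minimum norm interpolation. For linear targets with independent noise, its test error was determined in [3, 13], and the factor $p$ in Theorem 5.3 is known in that setting. The idea that a nonlinearity acts like noise appears in high-dimensional regression [14]. Here the nonlinearity is a fixed function of the training image, and we have to follow its effect through an ill-posed inversion.

The paper is organized as follows:

1. **Examples:** Section 3 verifies our nonlinearity condition for the $a$- and $c$-examples of [5, 16].
2. **Infinitely many pairs:** Section 4 characterizes when $x_N^{\alpha\delta}$ converges to the initial guess.
3. **Random training images:** Section 5 determines the norm and the test error of $F_N^\#$.
4. **The number of pairs:** Section 6 locates the breakdown and determines the admissible and the optimal $N$. The main results are Theorem 6.3 and Corollary 6.4.

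## 2. General assumptions

**Notation 2.1.** $X$ and $Y\neq\{0\}$ are real separable Hilbert spaces, and $\dim X=\infty$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. The symbols $O_P$ and $o_P$ denote the corresponding relations in probability, and $\preceq$ is the order of self-adjoint operators.

Throughout we assume:

- $F$ is twice continuously Fréchet differentiable, with $\|F''\|\le L$, near the closed ball of radius $r$ around $\hat x^{(0)}$. This ball contains all training images.
- $A:=F'[\hat x^{(0)}]$ is compact.

We put
$$G[x]:=F[\hat x^{(0)}+x]-\hat y^{(0)},\qquad Q[x]:=\tfrac12F''[\hat x^{(0)}](x,x).$$

**Definition 2.2.** $F$ is *genuinely nonlinear* if $\langle w,Q[x]\rangle=0$ for all $x\in X$ implies $w=0$.

We will use the following form of the standard estimates for linear Tikhonov regularization.

**Lemma 2.3.** *Let $S:X\to Y$ be bounded and linear. The minimizer of $\|Su-d\|^2+\alpha\|u\|^2$ is $u=S^*w$, where $w=(SS^*+\alpha)^{-1}d$. For $h\in X$ and $\omega\in Y$, put $\chi=S^*\omega-h$ and $\rho=d-Sh-\alpha\omega$. Then*
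$$u-h=\chi+S^*(SS^*+\alpha)^{-1}(\rho-S\chi), \tag{2.1}$$
$$\|u-h\|\le\|\chi\|+\frac{\|\rho\|}{2\sqrt\alpha},\qquad 
\|w-\omega\|\le\|\omega\|+\frac{\|\rho\|}{\alpha}+\frac{\min\{\|\chi\|,\|h\|\}}{2\sqrt\alpha}. \tag{2.2}$$

*Proof:* The formula for $u$ follows from the normal equation. We have $w-\omega=(SS^*+\alpha)^{-1}(\rho-S\chi)$, which gives (2.1). The estimates follow from $\|(SS^*+\alpha)^{-1}S\|\le1/(2\sqrt\alpha)$ and $0\preceq S^*(SS^*+\alpha)^{-1}S\preceq I$. For the bound involving $\|h\|$, write $S\chi=SS^*\omega-Sh$. □

## 3. Examples

In both examples, $Y=L^2(0,1)$, $0\ne f\in L^2(0,1)$ and $y(0)=y(1)=0$. The operators are analytic near $\hat x^{(0)}$ with values in $H^2(0,1)$, so the general assumptions hold for small $r$. We use that $v\otimes v'+v'\otimes v=0$ implies $v=0$ or $v'=0$.

**Example 3.1 (The $a$-example).** Let $X=H^1(0,1)$ and $\min\hat x^{(0)}>0$, and let $y=F[x]$ solve $-(xy')'=f$. Put $\beta=1/\hat x^{(0)}$. Given $w\in Y$, let $\Phi$ and $\Psi$ be the primitives of $f$ and $w$ with $\int\Phi\beta=\int\Psi\beta=0$. For $y=F[\hat x^{(0)}+x]$ and $b=1/(\hat x^{(0)}+x)$ we have
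$$y'=(c-\Phi)b,\qquad c=\frac{\int\Phi b}{\int b}. \tag{3.1}$$
Inserting $b=\beta-\beta^2x+\beta^3x^2-\dots$ into $\langle w,y\rangle=-\int\Psi y'$ gives
$$\langle w,Q[x]\rangle=\int\Psi\Phi\beta^3x^2-\frac{\int\Psi\beta^2x\,\int\Phi\beta^2x}{\int\beta}.$$
Suppose this form vanishes on $H^1$, and hence on $L^2$. Then multiplication by $\Psi\Phi\beta^3$ has finite rank, so it is zero. The second term then vanishes as well. Since $\Phi\ne0$, we get $\Psi=0$ and $w=0$. Thus $F$ is genuinely nonlinear.

**Example 3.2 (The $c$-example).** Let $X=L^2(0,1)$ and $\hat x^{(0)}\ge0$, and let $y=F[x]$ solve $-y''+xy=f$. This defines $F$ on an $L^2$-neighborhood of $\hat x^{(0)}$. Let $D=-d^2/ds^2+\hat x^{(0)}$ with Dirichlet conditions. Then
$$Ax=-D^{-1}(x\hat y^{(0)}),\qquad Q[x]=D^{-1}\big(xD^{-1}(x\hat y^{(0)})\big).$$
The Green's function $\gamma$ of $D$ is symmetric and positive on $(0,1)^2$. With $v=D^{-1}w$,
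$$\langle w,Q[x]\rangle=\iint\gamma(s,s')\,v(s)\,\hat y^{(0)}(s')\,x(s)x(s')\,ds\,ds'.$$
If this vanishes for all $x$, then $v\otimes\hat y^{(0)}+\hat y^{(0)}\otimes v=0$, so $w=0$. Again $F$ is genuinely nonlinear.

## 4. The limit of infinitely many training pairs

Let $(x^{(\ell)})_{\ell\in\mathbb N}$ be linearly independent. Denote by $X_\infty$, $Y_\infty$ and $\mathcal G$ the closed linear spans of the $x^{(\ell)}$, the $y^{(\ell)}$ and the pairs $(x^{(\ell)},y^{(\ell)})$, respectively. Condition (ii) below says that the pairs span a singular linear relation in the sense of [9].

**Theorem 4.1.** *For every $\alpha>0$ and $y^\delta\in Y$, the sequence $x_N^{\alpha\delta}$ converges as $N\to\infty$. For fixed $\alpha$, the following are equivalent:*

*(i) The limit is $\hat x^{(0)}$ for every $y^\delta$.*

*(ii) $\mathcal G=X_\infty\times Y_\infty$.*

*(iii) Whenever $\langle w,y^{(\ell)}\rangle=\langle v,x^{(\ell)}\rangle$ for some $v\in X$, $w\in Y$ and all $\ell$, both sides vanish for all $\ell$.*

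*Proof:* Equip $X\times Y$ with the norm $(\alpha\|x\|^2+\|y\|^2)^{1/2}$. Put $d=y^\delta-\hat y^{(0)}$ and $u_N=x_N^{\alpha\delta}-\hat x^{(0)}$. By (1.1), $u_N$ lies in the span of the first $N$ images. Hence $(u_N,F_N^\#u_N)$ is the orthogonal projection of $(0,d)$ onto the span of the first $N$ pairs. These projections converge to the projection onto $\mathcal G$. This proves convergence, and that (ii) implies (i).

Assume (i) and let $d\in Y_\infty$. The projection of $(0,d)$ has the form $(0,y)$ with $y\in Y_\infty$ and $d-y\perp Y_\infty$. Thus $(0,d)\in\mathcal G$. Consequently also $(x^{(\ell)},0)\in\mathcal G$ for all $\ell$, which gives (ii).

Finally, (iii) says that both sides of (ii) have the same orthogonal complement. □

**Corollary 4.2 (Convergence to the initial guess).** *Let $F$ be genuinely nonlinear. Suppose that, for each $x$ in a dense subset of $X$, the closure of $\{x^{(\ell)}\}$ contains $sx$ for all small $s>0$. Then, for all $\alpha>0$ and $y^\delta\in Y$,*
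$$x_N^{\alpha\delta}\to\hat x^{(0)}\qquad\text{and}\qquad \hat y^{(0)}+F_N^\#(x_N^{\alpha\delta}-\hat x^{(0)})\to y^\delta .$$

*Proof:* Let $v,w$ be as in (iii). By continuity, $\langle w,G[sx]\rangle=s\langle v,x\rangle$ for $x$ in the dense set and small $s$. The terms of order $s^2$ give $\langle w,Q[x]\rangle=0$. Hence $w=0$, and then $v=0$. So $\mathcal G=X\times Y$, and the projections converge to $(0,d)$. □

**Remark 4.3.** In the situation of Corollary 4.2, two obvious modifications do not help.

- Let $\alpha_N$ be chosen so that the residual is at least $\delta>0$, as in the discrepancy principle. The residual increases with $\alpha$ and tends to zero for each fixed $\alpha$. Hence $\alpha_N\to\infty$, and the solutions again converge to $\hat x^{(0)}$.
- Replace $F_N^\#$ by a neural operator whose distance from $F_N^\#$ tends to zero uniformly on a fixed ball around $0$. Testing with $x_N^{\alpha\delta}$ shows that the infimum of the new functional tends to zero. So its approximate minimizers with tolerance $\eta_N\to0$ converge to $\hat x^{(0)}$.

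## 5. Gaussian training images

Let $(e_k)$ be an orthonormal basis of $X$ and let $Ce_k=\lambda_ke_k$. We assume that $\lambda_k>0$ is nonincreasing and that $k^p\lambda_k\to1$ for some $p>1$. Let $\mu$ be the law of $g=\sum_k\sqrt{\lambda_k}\,\xi_ke_k$, with independent standard normal $\xi_k$. For independent copies $g_\ell$ of $g$ and an amplitude $\tau>0$, we take
$$x^{(\ell)}=\theta(g_\ell)g_\ell,\qquad \theta(g)=\min\{\tau,r/\|g\|\}.$$
This follows [16], where Gaussian coefficients with $p=2$ are drawn and rescaled when necessary. Almost surely the $x^{(\ell)}$ are linearly independent and dense in the ball of radius $r$, so the density hypothesis of Corollary 4.2 holds.

The relevant scale is
$$t=t_N:=(N/m_p)^p,\qquad m_p:=\int_0^\infty\frac{ds}{1+s^p}=\frac{\pi/p}{\sin(\pi/p)}.$$
From now on, limits of random quantities are in probability as $N\to\infty$.

### 5.1. The Gram matrix

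Define $U:\mathbb R^N\to X$ by $Uc=\sum_\ell c_\ell g_\ell$, and put
$$K=U^*U,\qquad P=UK^{-1}U^*,\qquad M=K^{-1}U^*CUK^{-1}.$$
Then $P$ is the orthogonal projector onto the span of the training images. The vectors $z_k=\lambda_k^{-1/2}U^*e_k$ are independent and standard normal in $\mathbb R^N$, and $K=\sum_k\lambda_kz_kz_k^T$. We use three known estimates.

- **(G1)** A standard Gaussian $n\times m$ matrix, $n\ge m$, has smallest singular value at least $\sqrt n-\sqrt m-s$, except with probability at most $e^{-s^2/2}$ [4, Theorem II.13].
- **(G2)** For summable $\nu_k\ge0$, we have $\mathbb E\|\sum\nu_kz_kz_k^T\|^{1/2}\le(N\max\nu_k)^{1/2}+(\sum\nu_k)^{1/2}$ ([7, Proposition 10.1] and monotone convergence).
- **(G3)** For a fixed matrix $J\succeq0$, we have $|z_k^TJz_k-\operatorname{tr}J|\le2\|J\|(\sqrt{Ns}+s)$, except with probability at most $2e^{-s}$ [12, Lemma 1].

The next lemma is essentially known (see [2, 3, 10], whose arguments we adapt). We prove it in the form needed here.

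**Lemma 5.1.**

*(i) $\|K^{-1}\|=O_P(t/N)$.*

*(ii) $C\preceq\Theta\,(UU^*/N+I/t)$ with $\Theta=O_P(1)$. Moreover, $\|M\|=O_P(1/N)$.*

*(iii) $\operatorname{tr}K^{-1}/t\to1$ and $\operatorname{tr}M\to p-1$.*

*Proof:* (i) Let $K_k=K-\lambda_kz_kz_k^T$. Each $K_k$ contains all terms of one of the blocks $\{1,\dots,4N\}$ and $\{4N+1,\dots,8N\}$. Apply (G1) with $s=\sqrt N/2$ to both blocks. With probability tending to one,
$$\|K^{-1}\|\le\|K_k^{-1}\|\le\beta_N:=\frac4{N\lambda_{8N}}\asymp\frac tN\qquad\text{for all }k.$$

(ii) Let $j=\lfloor N/4\rfloor$ and $x_k=\langle x,e_k\rangle$, so that $U^*x=\sum\sqrt{\lambda_k}x_kz_k$. By (G1), with probability tending to one, all $x$ satisfy
$$\frac{\sqrt N}4\Big(\sum_{k\le j}\lambda_kx_k^2\Big)^{1/2}\le\Big|\sum_{k\le j}\sqrt{\lambda_k}x_kz_k\Big|\le|U^*x|+\Big\|\sum_{k>j}\lambda_kz_kz_k^T\Big\|^{1/2}\|x\|.$$
By (G2), the coefficient of $\|x\|$ is $O_P(\sqrt{N/t})$. Since $\sum_{k>j}\lambda_kx_k^2\lesssim\|x\|^2/t$, the first claim follows. It implies $M\preceq\Theta(I/N+K^{-1}/t)$, and (i) gives the second.

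(iii) For $i=1,2$, put $T_i=\operatorname{tr}K^{-i}$ and $q_{ik}=z_k^TK_k^{-i}z_k$. By the Sherman–Morrison formula, $K^{-1}z_k=K_k^{-1}z_k/(1+\lambda_kq_{1k})$. Therefore
$$N=\sum_k\frac{\lambda_kq_{1k}}{1+\lambda_kq_{1k}},\qquad T_1=\sum_k\frac{\lambda_kq_{2k}}{(1+\lambda_kq_{1k})^2},\qquad \operatorname{tr}M=\sum_k\frac{\lambda_k^2q_{2k}}{(1+\lambda_kq_{1k})^2}. \tag{5.1}$$
We have $\sum_{k>N^2}\lambda_k|z_k|^2=O_P(N^{3-2p})=o_P(N/\beta_N)$. Hence the terms with $k>N^2$ contribute $o_P(N)$, $o_P(t)$ and $o_P(1)$ to the three sums.

Eigenvalue interlacing gives $|\operatorname{tr}K_k^{-i}-T_i|\le\|K_k^{-1}\|^i$. Apply (G3) conditionally on $K_k$, with $s=3\log N$. A union bound yields
$$\max_{k\le N^2}|q_{ik}-T_i|=o_P(N\beta_N^i). \tag{5.2}$$
For fixed $c>0$, comparison with $\int_0^\infty(1+s^p/c)^{-i}ds$ shows that
$$\frac1N\sum_{k\le N^2}\frac{c\lambda_kt}{1+c\lambda_kt}\to c^{1/p},\qquad \frac1N\sum_{k\le N^2}\Big(\frac{\lambda_kt}{1+\lambda_kt}\Big)^2\to1-\frac1p .$$
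The first sum in (5.1) is increasing in each $q_{1k}$. So (5.2) and the first limit, with $c$ on either side of $1$, force $T_1/t\to1$.

Since $T_2\ge T_1^2/N$, (5.2) now gives $q_{1k}/t\to1$ and $q_{2k}/T_2\to1$, uniformly in $k\le N^2$. The other two identities in (5.1) become
$$t=(1+o_P(1))\frac{T_2}{t}\frac Np,\qquad \operatorname{tr}M=(1+o_P(1))\frac{T_2}{t^2}N\Big(1-\frac1p\Big)+o_P(1).$$
Eliminating $T_2$ completes the proof. □

### 5.2. Linear interpolation of nonlinear operators

Let $V$ be a separable Hilbert space and $H\in L^2(\mu;V)$. Define $\mathbf H:\mathbb R^N\to V$ by $\mathbf Hc=\sum c_\ell H[g_\ell]$, and put
$$\mathcal IH:=\mathbf HK^{-1}U^*,\qquad R_H:=H-\sum_k\xi_k\,\mathbb E(\xi_kH),\qquad\Gamma_H:=\mathbb E(R_H\otimes R_H).$$
Thus $\mathcal IH$ is the linear operator interpolating $H$ at the $g_\ell$ as in (1.1), and $R_H$ is the component of $H$ orthogonal to all linear maps.

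The residuals $R_H[g_\ell]$ are not independent of $K$. The next proof separates the two: $H$ depends mainly on finitely many coordinates, whereas $K^{-1}$ is governed by the remaining ones.

**Proposition 5.2.**

*(i) Uniformly in $H$, we have $t^{-1/2}\|\mathcal IH\|_{HS}+\|(\mathcal IH)C^{1/2}\|_{HS}=O_P(\|H\|_{L^2(\mu)})$.*

*(ii) If $H_N\to H$ in $L^2(\mu;V)$, then $t^{-1}(\mathcal IH_N)(\mathcal IH_N)^*\to\Gamma_H$ in norm.*

*(iii) $\int\|(\mathcal IH)g-H[g]\|^2d\mu(g)\to p\operatorname{tr}\Gamma_H$.*

*(iv) $\|(I-P)C^{1/2}\|=O_P(t^{-1/2})$, and $t\|(I-P)C^{1/2}x\|^2\to\|x\|^2$ for every $x\in X$.*

*Proof:* The squared Hilbert–Schmidt norms in (i) equal $\operatorname{tr}(\mathbf HK^{-1}\mathbf H^*)$ and $\operatorname{tr}(\mathbf HM\mathbf H^*)$. So (i) follows from Lemma 5.1 and Markov's inequality for $\sum_\ell\|H[g_\ell]\|^2$.

The second norm in (i) is the $L^2(\mu)$-norm of $g\mapsto(\mathcal IH)g$, and $\Gamma_H$ depends continuously on $H$ in trace norm. By (i), it therefore suffices to prove (ii) and (iii) for fixed $H$ in a dense subset of $L^2(\mu;V)$. We take finite sums $\sum\phi_iv_i$ with orthonormal $v_i$ and scalar $\phi_i\in L^2(\mu)$ depending only on $\xi_1,\dots,\xi_m$.

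Let $\phi,\psi$ be such scalar functions, and let $\boldsymbol\phi,\boldsymbol\psi\in\mathbb R^N$ be their values at the $g_\ell$. Put $Z=(z_1,\dots,z_m)$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and
$$J=\Big(\sum_{k>m}\lambda_kz_kz_k^T\Big)^{-1},\qquad M'=J\Big(\sum_{k>m}\lambda_k^2z_kz_k^T\Big)J.$$
Lemma 5.1, applied to the sequence $(\lambda_{k+m})_k$, gives the same norm and trace asymptotics for $J,M'$ as for $K^{-1},M$. The matrices $J,M'$ are independent of $Z,\boldsymbol\phi,\boldsymbol\psi$, and their laws are invariant under orthogonal conjugation.

Hence $\boldsymbol\phi^TJ\boldsymbol\phi$ has the law of $|\boldsymbol\phi|^2\vartheta^TJ\vartheta$, where $\vartheta$ is independent and uniform on the unit sphere. Given $J$, the variable $\vartheta^TJ\vartheta$ has mean $\operatorname{tr}J/N$ and variance at most $2\|J\|^2/N$. The same holds for $M'$. By the law of large numbers and polarization,
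$$t^{-1}\boldsymbol\psi^TJ\boldsymbol\phi\to\mathbb E(\psi\phi),\qquad \boldsymbol\psi^TM'\boldsymbol\phi\to(p-1)\mathbb E(\psi\phi). \tag{5.3}$$
This applies in particular to the functions $\xi_1,\dots,\xi_m$, so $t^{-1}Z^TJZ\to I_m$.

Let $\hat a=\Lambda Z^TK^{-1}\boldsymbol\phi$. From $K=J^{-1}+Z\Lambda Z^T$ we obtain
$$K^{-1}\boldsymbol\phi=J(\boldsymbol\phi-Z\hat a),\qquad \hat a=(\Lambda^{-1}+Z^TJZ)^{-1}Z^TJ\boldsymbol\phi .$$
By (5.3), $\hat a\to a:=(\mathbb E(\xi_k\phi))_{k\le m}$, and then
$$t^{-1}\boldsymbol\psi^TK^{-1}\boldsymbol\phi\to\mathbb E(\psi R_\phi)=\mathbb E(R_\psi R_\phi).$$
This is (ii).

For a new sample $g$ we have $(\mathcal I\phi)g=\sum_k\lambda_k(z_k^TK^{-1}\boldsymbol\phi)\xi_k$. By orthogonality, the mean squared error is
$$\mathbb ER_\phi^2+|\hat a-a|^2+(\boldsymbol\phi-Z\hat a)^TM'(\boldsymbol\phi-Z\hat a).$$
By (5.3), this converges to $p\,\mathbb ER_\phi^2$. Summing over the components gives (iii).

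The first part of (iv) is Lemma 5.1(ii) restricted to $\ker U^*$. It reduces the second part to $x=\sum_{k\le m}a_ke_k$ with $a\in\mathbb R^m$. For such $x$, the Woodbury identity gives
$$t\|(I-P)C^{1/2}x\|^2=t\,a^T(\Lambda-\Lambda Z^TK^{-1}Z\Lambda)a=t\,a^T(\Lambda^{-1}+Z^TJZ)^{-1}a\to|a|^2.\qquad\square$$

### 5.3. Test error and norm of the surrogate

Since $F_N^\#$ is linear,
$$F_N^\#=\mathcal IH_\tau,\qquad H_\tau[g]:=G[\theta(g)g]/\theta(g).$$
For a bounded linear operator $T$, put $\mathcal E(T)=\int\|Tg-H_\tau[g]\|^2d\mu(g)$. This is the mean squared error on a new training image, normalized by its amplitude.

**Theorem 5.3.** *Let $F$ be genuinely nonlinear and let $\tau$ be fixed. Then*
$$\mathcal E(F_N^\#)\to p\,\inf_T\mathcal E(T),\qquad \|F_N^\#\|^2/t_N\to\|\Gamma_{H_\tau}\|>0.$$

*Proof:* The infimum equals $\operatorname{tr}\Gamma_{H_\tau}$, so both limits follow from Proposition 5.2. If $\Gamma_{H_\tau}=0$, then $H_\tau$ is odd almost everywhere. Since $H_\tau$ is continuous and $\mu$ has full support, $G$ is then odd near $0$. This gives $Q=0$, a contradiction. □

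The test error therefore settles at a finite level and does not reveal the failure described in Corollary 4.2.

## 6. Regularization with training images of small amplitude

We now let $\tau\to0$, which is the regime in which linearization is justified. Limits are taken along sequences of parameters with $N\to\infty$, and $F$ is genuinely nonlinear. We write
$$S=F_N^\#,\qquad u_N=\frac{x_N^{\alpha\delta}-\hat x^{(0)}}\tau,\qquad d_N=\frac{y^\delta-\hat y^{(0)}}\tau,\qquad\kappa_N=\tau^2t_N .$$
Then $u_N=S^*w_N$ with $w_N=(SS^*+\alpha)^{-1}d_N$.

Put $Q_\tau[g]=(H_\tau[g]-Ag)/\tau$. By Taylor's formula, $\|Q_\tau[g]\|\le L\|g\|^2/2$ and $Q_\tau\to Q$ pointwise, hence also in $L^2(\mu;Y)$. Since $Q$ is even,
$$\Gamma:=\Gamma_Q=\mathbb E(Q[g]\otimes Q[g]).$$
This operator is injective by Definition 2.2 and the full support of $\mu$. With $E=\tau\,\mathcal IQ_\tau$, Proposition 5.2 gives
$$S=AP+E,\qquad E=EP,\qquad EE^*/\kappa_N\to\Gamma,\qquad\|EC^{1/2}\|=O_P(\tau). \tag{6.1}$$

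### 6.1. The critical number of training pairs

**Theorem 6.1.** *Let $\alpha>0$ be fixed, $d_N\to d$ and $\kappa_N\to\kappa\in[0,\infty]$.*

*(i) If $\kappa<\infty$, put $w_\kappa=(AA^*+\kappa\Gamma+\alpha)^{-1}d$. Then*
$$\langle u_N-A^*w_\kappa,x\rangle\to0\ \text{ for all }x\in X,\qquad\|u_N-A^*w_\kappa\|^2\to\kappa\langle\Gamma w_\kappa,w_\kappa\rangle.$$

*(ii) If $\kappa=\infty$, then $\|u_N\|\to0$.*

*Proof:* (i) The operators $E$ and $I-P$ are bounded in probability and tend to zero on the dense range of $C^{1/2}$. They therefore tend to zero on every vector. Since $A^*$ is compact, $\|EA^*\|+\|(I-P)A^*\|\to0$.

By (6.1), $SS^*\to AA^*+\kappa\Gamma$ in norm, so $w_N\to w_\kappa$. Thus $u_N=A^*w_\kappa+E^*w_\kappa+o_P(1)$, and both claims follow.

(ii) Now $SS^*/\kappa_N\to\Gamma$. For each fixed $s>0$ and large $N$,
$$\|u_N\|^2\le\langle d_N,(SS^*+\alpha)^{-1}d_N\rangle\le\langle d_N,(sSS^*/\kappa_N+\alpha)^{-1}d_N\rangle .$$
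The right side converges to $\langle d,(s\Gamma+\alpha)^{-1}d\rangle$. This tends to zero as $s\to\infty$, because $\Gamma$ is injective. □

For $d\neq0$, we thus recover the regularized solution of the linearized problem exactly when $N=o(\tau^{-2/p})$. At the critical scale, the weak limit minimizes
$$\|(\alpha+\kappa\Gamma)^{-1/2}(Au-d)\|^2+\|u\|^2 .$$
Additional pairs act like an increase of the assumed noise covariance by $\kappa\Gamma$. They also add an oscillation which tends to zero weakly but not in norm.

### 6.2. Convergence rates

We need a smoothing condition and a range invariance condition of the type studied in [11].

**Assumption 6.2.**

- **(R1)** $A=A_1C^{1/2}$ with a compact operator $A_1$.
- **(R2)** There is a Hilbert space $\tilde X$, continuously embedded in $X$, with $\mathbb E\|g\|_{\tilde X}^4<\infty$, and a measurable map $B$ such that
$$G[x]=A(x+B[x]),\qquad\|B[x]\|\lesssim\|x\|_{\tilde X}^2\qquad(x\in\tilde X,\ \|x\|\le r).$$

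We consider solutions of the same amplitude as the training images which satisfy a source condition:
$$x^\dagger=\hat x^{(0)}+\tau h,\qquad h=A^*\omega\ne0,\qquad\|y^\delta-F[x^\dagger]\|\le\delta, \tag{6.2}$$
with fixed $\omega$. We put
$$\varepsilon=\tau+\frac\delta\tau,\qquad \Delta_N=\frac{\|x_N^{\alpha\delta}-x^\dagger\|}\tau,\qquad c_1=\|C^{-1/2}h\|,\qquad c_2=\|\Gamma^{1/2}\omega\|.$$
Under (R1), both constants are finite and positive. The number $\varepsilon$ combines the relative linearization error and the relative noise, so that $\|d_N-Ah\|=O(\varepsilon)$. If $A$ were known, the choice $\alpha\asymp\varepsilon$ would give the relative error $O(\sqrt\varepsilon)$.

**Theorem 6.3 (Admissible numbers of training pairs).** *Let (R1), (R2) and (6.2) hold, with $\varepsilon\to0$ and $\alpha\asymp\varepsilon$.*

*(i) $\Delta_N=O_P(\sqrt\varepsilon)$ if and only if*
$$\frac1\varepsilon\lesssim N^p\lesssim\frac\varepsilon{\tau^2}. \tag{6.3}$$
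*Sufficiency does not require (R2).*

*(ii) If $N^p\gtrsim\tau^{-2}$, then $1/\Delta_N=O_P(1)$.*

*(iii) If $\delta=o(\tau^2)$ and $N^p\asymp1/\tau$, then*
$$\Delta_N^2=\frac{c_1^2}{t_N}+c_2^2\,\tau^2t_N+o_P(\tau).$$

*Proof:* We apply Lemma 2.3 with $d=d_N$. By (6.1),
$$\chi=-(I-P)h+E^*\omega,\qquad\rho=(d_N-Ah)+A(I-P)h-Eh-\alpha\omega.$$
The two terms of $\chi$ are orthogonal. Moreover, $h=C^{1/2}A_1^*\omega$ and $\|C^{1/2}(I-P)C^{1/2}\|=O_P(1/t)$. Proposition 5.2(iv) and (6.1) therefore give
$$\|\chi\|^2=(1+o_P(1))\big(c_1^2/t+c_2^2\kappa_N\big),\qquad\|\rho\|=O_P(\varepsilon+1/t). \tag{6.4}$$

*Sufficiency.* Condition (6.3) means $1/t+\kappa_N=O(\varepsilon)$. The rate follows from (2.2) and (6.4).

*Too few pairs.* Since $u_N=Pu_N$,
$$\Delta_N^2\ge\|(I-P)h\|^2=(1+o_P(1))\,c_1^2/t. \tag{6.5}$$
So the left inequality in (6.3) is necessary.

*Too many pairs.* By (R2), $Q_\tau=AB_\tau$ almost everywhere, where $B_\tau[g]=B[\theta(g)g]/(\tau\theta(g))$. The family $B_\tau$ is bounded in $L^2(\mu;X)$. With $W=\tau\,\mathcal IB_\tau$, Proposition 5.2(i) gives
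$$E=AW,\qquad W=WP,\qquad\|W\|^2=O_P(\kappa_N),\qquad\|WC^{1/2}\|=O_P(\tau). \tag{6.6}$$

Suppose that $\kappa_N/\varepsilon\to\infty$, and put $\bar\kappa=\min\{1,\kappa_N\}$. We claim that
$$\bar\kappa/\Delta_N^2=O_P(1). \tag{6.7}$$
We have $\varepsilon=o(\bar\kappa)$. Since $\varepsilon\ge\tau$, also $t\varepsilon\ge\kappa_N/\varepsilon\to\infty$. Hence (2.2) and (6.4) give $\|w_N-\omega\|=O_P(\sqrt{\bar\kappa/\varepsilon})$.

Let $v=A^*w_N$. Then $v-h=C^{1/2}A_1^*(w_N-\omega)$, so that
$$\|(I-P)(v-h)\|^2=O_P\Big(\frac{\bar\kappa}{t\varepsilon}\Big)=o_P(\bar\kappa),\qquad 
\|W(v-h)\|=O_P\big(\tau\sqrt{\bar\kappa/\varepsilon}\big)=o_P(\bar\kappa).$$
Put $\sigma^2=\|v-h\|^2+\|W^*v\|^2$. Since $u_N=Pv+W^*v$ and $\|v\|\le\|h\|+\sigma$,
$$\begin{aligned}\Delta_N^2\ge\|u_N-Ph\|^2&=\sigma^2-\|(I-P)(v-h)\|^2+2\langle v,W(v-h)\rangle\\&\ge\sigma^2-o_P(\bar\kappa)(1+\sigma).\end{aligned} \tag{6.8}$$
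On the other hand, $E^*\omega=W^*h=W^*v-W^*(v-h)$. The Cauchy–Schwarz inequality yields
$$(c_2^2+o_P(1))\,\kappa_N=\|E^*\omega\|^2\le(1+\|W\|^2)\,\sigma^2 .$$
With (6.6), this gives $\bar\kappa/\sigma^2=O_P(1)$. Since $\bar\kappa\sigma\le\bar\kappa+\sigma^2$, (6.8) becomes $\Delta_N^2\ge(1-o_P(1))\sigma^2$. This proves (6.7), and hence (ii).

If the right inequality in (6.3) fails, then $\kappa_N/\varepsilon\to\infty$ along a subsequence. There (6.7) gives $\Delta_N^2/\varepsilon\to\infty$. This completes the proof of (i).

*The expansion.* In (iii) we have $\alpha\asymp1/t\asymp\kappa_N\asymp\tau$. Put
$$T_N=\sqrt\alpha\,S^*(SS^*+\alpha)^{-1},\qquad\text{so that }\ \|T_N\|\le\tfrac12,\quad\|T_NS\|\le\sqrt\alpha .$$
Since $\|S-A\|\le\|A(I-P)\|+\|E\|\to0$, we get $\|T_NA\|\to0$.

The range of $A$ is dense. Indeed, $A^*w=0$ implies $\langle w,Q_\tau\rangle=0$ almost everywhere, hence $\Gamma w=0$ and $w=0$. Thus $T_Ny\to0$ for every $y\in Y$, and $\|T_NA_1\|\to0$ by compactness.

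Using $d_N-Ah=\tau Q[h]+o(\tau)$ and (6.6), we can write
$$\rho-S\chi=\tau Q[h]-\alpha\omega+A_1\zeta+o(\tau),\qquad 
\zeta=C^{1/2}\big((I-P)h-Wh-E^*\omega-WE^*\omega\big).$$
The four terms of $\zeta$ are $O_P(1/t)$, $O_P(\tau)$, $O_P(\tau)$ and $O_P(\kappa_N)$, respectively. Therefore $T_N(\rho-S\chi)=o_P(\tau)$. Now (2.1) gives $u_N-h=\chi+o_P(\sqrt\tau)$, and (6.4) proves (iii). □

**Corollary 6.4 (Optimal number of training pairs).** *In Theorem 6.3, let $\delta=o(\tau^2)$, for instance $\delta=0$. For every choice of $N\to\infty$,*
$$\Delta_N^2/\tau\ge2c_1c_2-o_P(1).$$
*Moreover, $\Delta_N^2/\tau\to2c_1c_2$ if and only if*
$$N=(1+o(1))\,\frac{\pi/p}{\sin(\pi/p)}\Big(\frac{c_1}{c_2\,\tau}\Big)^{1/p}.$$

*Proof:* Pass to a subsequence with $\tau t_N\to s\in[0,\infty]$. If $s=0$ or $s=\infty$, then $\Delta_N^2/\tau\to\infty$ by (6.5) or (6.7). Otherwise $\Delta_N^2/\tau\to c_1^2/s+c_2^2s$. This function attains its minimum $2c_1c_2$ only at $s=c_1/c_2$. □

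**Remark 6.5.**

- The choice $N\asymp\tau^{-1/p}$ satisfies (6.3) at every noise level. It depends only on the training distribution.
- Treating the surrogate error as noise, as in [15] and [16, Section 5.1], gives a bound of order $(\varepsilon+\|F_N^\#-A\|)^{1/2}$. By (6.4), $\|F_N^\#-A\|\ge\|\chi\|/\|\omega\|$ is at least of order $\sqrt\tau$. That bound is therefore never better than $\tau^{1/4}$, while Corollary 6.4 gives $\tau^{1/2}$.
- We have $\|x_N^{\alpha\delta}-\hat x^{(0)}\|\le\tau\|d_N\|/(2\sqrt\alpha)\to0$. So restricting (1.2) to $\mathcal D(F)$ changes none of the results of this section.

We now return to the examples, with $\hat x^{(0)}\equiv1$ and the right-hand sides used in [16]. For $p<4$, condition (R1) follows from
$$\sum_kk^4\langle A^*w,e_k\rangle^2\lesssim\|w\|^2. \tag{6.9}$$

**Example 6.6 (The $a$-example, continued).** Let $f\equiv2$ and $3<p<4$, and let $e_k$ be $\cos((k-1)\pi s)$, normalized in $H^1$. Then $\Phi=2s-1$ and $(Ax)'=\Phi x-\int\Phi x$. Hence
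$$\langle w,Ae_k\rangle=-\langle\Psi\Phi,e_k\rangle_{L^2}=-\frac{\langle\Psi\Phi,e_k\rangle_{H^1}}{1+(k-1)^2\pi^2},$$
which gives (6.9).

Take $\tilde X=H^2(0,1)$. The Gaussian $g$ has finite moments in this space, since $\sum k^{2-p}<\infty$. By (3.1), and because $G[x]'$ has mean zero, $G[x]=A(x+B[x])$ with
$$B[x]=-x^2b+c\,\frac{b-b(1/2)}{2s-1},\qquad b=\frac1{1+x}.$$
Here $|c|\lesssim\|x\|_{H^1}$. The quotient equals $\frac12\int_0^1b'\big(\frac12+\vartheta(s-\frac12)\big)d\vartheta$. For small $r$, its $H^1$-norm is therefore $\lesssim\|b'\|_{H^1}\lesssim\|x\|_{H^2}$. This proves (R2).

**Example 6.7 (The $c$-example, continued).** Let $f\equiv1$, $1<p<4$ and $e_k=\sqrt2\sin(k\pi s)$. The operator $A^*w=-\hat y^{(0)}D^{-1}w$ maps $L^2$ boundedly into $H^2\cap H_0^1$, which gives (6.9).

From $DG[x]=-x(\hat y^{(0)}+G[x])$ we get $G[x]=A(x+B[x])$ with $B[x]=xG[x]/\hat y^{(0)}$. Moreover,
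$$\hat y^{(0)}(s)=1-\frac{\cosh(s-1/2)}{\cosh(1/2)}\gtrsim s(1-s),\qquad |G[x](s)|\lesssim s(1-s)\|G[x]\|_{H^2}\lesssim s(1-s)\|x\|.$$
So (R2) holds with $\tilde X=X$.

For $p=2$, the test error tends to twice that of the best linear model. For exact data, the optimal number of pairs is asymptotically $\frac\pi2\sqrt{c_1/(c_2\tau)}$. The relative error stays away from zero once $N\gtrsim1/\tau$.

### 6.3. Damping the Gram matrix

For noisy pairs of a linear operator, [8] suggests truncating the small singular values of the training images. The analogous damping removes the upper restriction in (6.3).

**Corollary 6.8.** *Let (R1) and (6.2) hold, with $\varepsilon\to0$ and $\alpha\asymp\varepsilon$. Replace $F_N^\#$ in (1.2) by $\mathbf H_\tau(K+N\varepsilon)^{-1}U^*$. Then $\Delta_N=O_P(\sqrt\varepsilon)$ whenever $N^p\gtrsim1/\varepsilon$.*

*Proof:* Put $\Sigma=UU^*+N\varepsilon$. By Lemma 5.1(ii), $\|\Sigma^{-1/2}C^{1/2}\|^2=O_P(1/N)$. The new surrogate is $AP'+E'$, where
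$$I-P'=N\varepsilon\,\Sigma^{-1},\qquad E'=\tau\mathbf Q_\tau U^*\Sigma^{-1}.$$
Since $\|\mathbf Q_\tau\|=O_P(\sqrt N)$ and $\|U^*\Sigma^{-1/2}\|\le1$,
$$\|(I-P')C^{1/2}\|^2\le\|C^{1/2}(I-P')C^{1/2}\|=O_P(\varepsilon),$$
$$\|E'\|=O_P(\tau/\sqrt\varepsilon),\qquad\|E'C^{1/2}\|=O_P(\tau).$$
As $\tau\le\varepsilon$, we get $\|\chi\|=O_P(\sqrt\varepsilon)$ and $\|\rho\|=O_P(\varepsilon)$. The claim follows from (2.2). □

## Conclusion

For a genuinely nonlinear operator, the Gram–Schmidt surrogate can use only a limited number of training pairs. Each new pair reduces the projection error, but it also forces a linear map to fit another nonlinear remainder. The two effects balance at $N\asymp\tau^{-1/p}$. For fixed $\alpha$ and $N\gg\tau^{-2/p}$, the reconstruction asymptotically no longer depends on the data. The quantitative results assume Gaussian training images in infinite dimensions, and the optimality statements refer to the a priori choice $\alpha\asymp\varepsilon$.

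## References

[1] A. Aspri, Y. Korolev, O. Scherzer. Data driven regularization by projection. *Inverse Problems* 36 (2020), 125009.

[2] P. L. Bartlett, P. M. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. USA* 117 (2020).

[3] C. Cheng, A. Montanari. Dimension free ridge regression. arXiv:2210.08571.

[4] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[5] H. W. Engl, K. Kunisch, A. Neubauer. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. *Inverse Problems* 5 (1989).

[6] K. Gai, M. A. Iglesias, S. Lu, F. Werner. Neural operator surrogates for Landweber iteration in solving inverse problems. arXiv:2611.10865.

[7] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53 (2011).

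[8] M. Hanke, O. Scherzer. Addendum on data driven regularization by projection. arXiv:2508.07709.

[9] S. Hassi, Z. Sebestyén, H. S. V. de Snoo, F. H. Szafraniec. A canonical decomposition for linear operators and linear relations. *Acta Math. Hungar.* 115 (2007).

[10] A. Hinrichs, D. Krieg, E. Novak, J. Prochno, M. Ullrich. Random sections of ellipsoids and the power of random information. *Trans. Amer. Math. Soc.* 374 (2021).

[11] B. Kaltenbacher. Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton-type methods via range invariance. *IMA J. Numer. Anal.* 44 (2024).

[12] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28 (2000).

[13] N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.

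[14] S. Mei, A. Montanari. The generalization error of random features regression: precise asymptotics and double descent curve. arXiv:1908.05355.

[15] A. Neubauer, O. Scherzer. Finite-dimensional approximation of Tikhonov regularized solutions of non-linear ill-posed problems. *Numer. Funct. Anal. Optim.* 11 (1990).

[16] O. Scherzer, T. L. N. Vu, J. Yan. Neural operators for solving nonlinear inverse problems. arXiv:2508.19347.
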